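\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\RR{{\mathbb{R}}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vg{\mathbf{g}}
\def\vh{\mathbf{h}}
\def\cA{{\mathcal{A}}}
\def\cC{{\mathcal{C}}}
\def\cD{{\mathcal{D}}}
\def\cP{{\mathcal{P}}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Exact orders of generalised rational approximation\\ with optimal basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalised rational approximation replaces a continuous function by a ratio of two linear forms in prescribed basis functions. The corresponding Chebyshev problem is quasi-convex whatever the basis functions are. We determine how accurate this model is when they are chosen optimally. Take the unit ball of a Sobolev or Besov space with smoothness $s>d/p$ in $L_p([0,1]^d)$, and allow $n$ basis functions in the numerator and $m$ in the denominator. We prove that the smallest worst-case error has the exact order $n^{-s/d}(n/\min\{n,m\})^{\theta}$, where $\theta=\max\{1/p-1/2,0\}$. For $m=1$ this is Kashin's theorem. For $m=n$ it is the order of adaptive spline approximation, which is thus attained in every dimension by a quasi-convex model with fixed basis functions. If the denominators must lie between $1$ and $\kappa$, and $s>d(1/p+\theta)$, the exact order is $n^{-s/d+\theta}/\min\{\kappa,m^\theta,n^\theta\}$. We also construct a single system of basis functions that matches free knot splines on every continuous function, up to a prescribed small remainder.
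\end{abstract}

\section{Introduction}

Let $f$ be a continuous function on the cube $I=[0,1]^d$. Let $\vg=(g_1,\dots,g_n)$ and $\vh=(h_1,\dots,h_m)$ be continuous basis functions, which span the spaces $G$ and $H$. The generalised rational approximation problem of Cheney and Loeb~\cite{CL} is the optimisation problem
\begin{equation}\label{problem}
E_\kappa(f;G,H)=\inf_{(\va,\vb)\in \cC_\kappa}\Psi^f(\va,\vb),\qquad
\Psi^f(\va,\vb)=\sup_{x\in I}\left|f(x)-\frac{\langle \va,\vg(x)\rangle}{\langle \vb,\vh(x)\rangle}\right|,
\end{equation}
with the feasible set
$$\cC_\kappa=\{(\va,\vb)\in\RR^n\times\RR^m:\ 1\le \langle \vb,\vh(x)\rangle\le\kappa\ \text{ for all }x\in I\}.$$
The classical case is $\kappa=\infty$. Finite values of $\kappa$ were used by Sharon, Peiris, Sukhorukova and Ugon~\cite{SPSU} to control the conditioning of the denominator, and their experiments show a trade-off between $\kappa$ and the accuracy.

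The attraction of Problem~\eqref{problem} is its structure. The sublevel sets of $\Psi^f$ are described by linear inequalities, so $\Psi^f$ is quasi-convex for all basis functions and in all dimensions~\cite{CL,DPSU}. D\'iaz Mill\'an, Sukhorukova and Ugon~\cite{DSU}, working in one variable, proved that it is even pseudo-convex. They recall that rational functions were studied as an alternative to free knot splines, they stress that the basis functions may be arbitrary, and they propose the multivariate case for further study. This leads to a basic question. \emph{How much accuracy can be gained from the freedom to choose the basis functions? In particular, can such a well-behaved optimisation problem be as accurate as adaptive approximation?}

The basis functions have to be fixed before $f$ is known. For a class $K\subset C(I)$ we therefore define the \emph{rational width}
\begin{equation}\label{width}
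\rho_{n,m}(K;\kappa)=\inf_{\substack{G,H\subset C(I)\\ \dim G\le n,\ \dim H\le m}}\ \sup_{f\in K}E_\kappa(f;G,H).
\end{equation}
Throughout the paper $K$ is the unit ball of the Besov space $B^s_{p,q}(I)$, $0<p,q\le\infty$, or of the Sobolev space $W^s_p(I)$, $s\in\mathbb N$, $1\le p\le\infty$. We assume that $s>d/p$, which is the condition for a compact embedding into $C(I)$, and we write
$$\delta=\frac sd-\frac1p>0,\qquad \theta=\max\Big\{\frac1p-\frac12,\,0\Big\}.$$

Some extreme cases of \eqref{width} are classical. If $m=1$ or $\kappa=1$, then \eqref{width} is the Kolmogorov width. Its order is $n^{-s/d+\theta}$ by the theorem of Kashin~\cite{Kashin} and its extensions~\cite{LGM,Vyb}. Piecewise polynomials on $n$ cells adapted to $f$ achieve the order $n^{-s/d}$, as was discovered by Birman and Solomyak~\cite{BS}; see also~\cite{DeVore}. This is better than every linear space exactly when $p<2$. For $d=1$, ordinary rational functions of degree $n$ also achieve this order, by the work of Popov, Petrushev and Pekarskii; see~\cite{PP,LGM} and the recent comparison in~\cite{Huy}. In several variables, DeVore and Yu~\cite{DY} obtained the error $O(D^{-s/d})$ on Sobolev classes for rational functions of degree $D$, which have about $D^d$ coefficients. For $d\ge2$ and $p<\infty$, monomials cannot reach the adaptive order (Example~\ref{monomials}). To the best of our knowledge, the optimisation over the basis functions in \eqref{width} has not been studied before.

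Our main result (Theorem~\ref{main}) is that, for all $n$ and $m$,
\begin{equation}\label{law1}
\rho_{n,m}(K;\infty)\asymp n^{-s/d}\left(\frac{n}{\min\{n,m\}}\right)^{\theta}.
\end{equation}
There are no logarithmic factors and no further conditions on $s$, $p$ or $d$. Thus the orders of Kashin and of Birman and Solomyak are the two ends of one formula, and the second question above has a positive answer. We also find the price of conditioning (Theorem~\ref{cond}): if $\delta>\theta$, then, for all $n$, $m$ and $1\le\kappa\le\infty$,
\begin{equation}\label{law2}
\rho_{n,m}(K;\kappa)\asymp \frac{n^{-s/d+\theta}}{\min\{\kappa,\,m^\theta,\,n^\theta\}}.
\end{equation}
If $\delta\le\theta$, we prove the lower bound in \eqref{law2} for all $\kappa$, and the upper bound for small and for large $\kappa$. An intermediate range of $\kappa$ remains open in that case.

Section~\ref{sec:prelim} collects the notation and the known results that we use. The lower bounds are proved in Section~\ref{sec:lower}. In Section~\ref{sec:upper} we give two constructions of basis functions and deduce \eqref{law1} and \eqref{law2}. In Section~\ref{sec:general} we compare the model with free knot splines, function by function, and with general quasi-convex models. Section~\ref{sec:conclusion} contains the conclusions and open questions.

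\section{Preliminary results}\label{sec:prelim}

We write $\|\cdot\|$ for the supremum norm of a function and $\|\cdot\|_p$ for the $\ell_p$ (quasi-)norm of a vector. The modulus of continuity $\omega(f,\cdot)$ refers to the maximum norm on $\RR^d$. The infimum of the empty set is $+\infty$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $s,p,q,d$ and on fixed auxiliary exponents, but never on $n,m,\kappa$ or $f$. We put
$$N=\min\{n,m\}.$$

Fix an integer $r>s$. Besov spaces are defined by the modulus of smoothness $\omega_r(f,\cdot)_p$. Let $\cD_j$ be the partition of $I$ into $2^{jd}$ dyadic cubes of side $2^{-j}$. They are half-open, except along the upper faces of $I$. Let $\pi_1,\dots,\pi_\nu$, where $\nu=r^d$, be the monomials of degree less than $r$ in each variable, and put $\Lambda_j=\cD_j\times\{1,\dots,\nu\}$. For $c\in\RR^{\Lambda_j}$ define
$$T_jc(x)=\sum_{a=1}^\nu c_{Q,a}\,\pi_a\big(2^j(x-x_Q)\big)\qquad\text{for }x\in Q\in\cD_j,$$
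where $x_Q$ is the lowest vertex of $Q$. Then $\|T_jc\|\le\nu\|c\|_\infty$. The range $\cP_j$ of $T_j$ consists of the piecewise polynomials on $\cD_j$, and $\cP_j\subset\cP_{j+1}$. For a dyadic cube $Q$, we denote by $c|_Q$ the entries of $c$ that belong to cubes contained in $Q$.

The only properties of $K$ that we need are the following standard ones.

\begin{fact}\label{besov}
The class $K$ is bounded in a H\"older space, and the following hold.
\begin{enumerate}
\item[(i)] Every $f\in K$ has a uniformly convergent expansion $f=\sum_{j\ge0}T_jc^j$ with $\|c^j\|_p\lesssim2^{-jd\delta}$.
\item[(ii)] There is $c_0>0$ such that, for every $j$ and every $y\in\RR^{\cD_j}$ with $\|y\|_p\le c_02^{-jd\delta}$, some $f\in K$ takes the value $y_Q$ at the centre of each $Q\in\cD_j$.
\end{enumerate}
\end{fact}
\begin{proof}
The class $K$ is bounded in $B^s_{p,\infty}$, which is embedded in $B^{s-d/p}_{\infty,\infty}$. Whitney's inequality gives $f_j\in\cP_j$ with $\|f-f_j\|_{L_p}\lesssim\omega_r(f,2^{-j})_p\lesssim2^{-js}$; see~\cite{DP,DeVore}. Write $f_j-f_{j-1}=T_jc^j$, with $f_{-1}=0$. Since $\|T_jc\|_{L_p}\asymp2^{-jd/p}\|c\|_p$, we get the bound in (i). Hence $f_j\to f$ in $L_\infty$. The convergence is uniform on all of $I$, because $f-f_j$ is continuous on each cube of $\cD_j$.

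For (ii), take $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ at the centre of $I$, and put $f(x)=\sum_Qy_Q\varphi(2^j(x-x_Q))$. Then $\omega_r(f,t)_p\lesssim\min\{1,2^jt\}^r2^{-jd/p}\|y\|_p$, so the Besov quasi-norm of $f$ is $\lesssim2^{jd\delta}\|y\|_p$. The same bound for the Sobolev norm follows by differentiation.
\end{proof}

\begin{fact}[Kashin, Garnaev and Gluskin]\label{kgg}
There is an absolute constant $C_0\ge1$ such that, for all integers $1\le l<M$, some subspace $Z\subset\RR^M$ of codimension at most $l$ satisfies
$$\|z\|_2\le C_0\sqrt{\frac{\log(eM/l)}{l}}\ \|z\|_1\qquad\text{for all }z\in Z.$$
\end{fact}
\begin{proof}
See~\cite{Kashin,GG} or \cite[Chapter~14]{LGM}.
\end{proof}

\begin{fact}[Batson, Spielman and Srivastava]\label{bss}
For every subspace $U\subset\RR^M$ there are weights $w_i\ge0$, at most $4\dim U$ of them nonzero, such that
$$\|u\|_2^2\le\sum_{i=1}^Mw_iu_i^2\le9\|u\|_2^2\qquad\text{for all }u\in U.$$
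\end{fact}
\begin{proof}
See \cite[Theorem~3.1]{BSS}, with the oversampling factor $4$.
\end{proof}

The next lemma allows us to work with discontinuous basis functions.

\begin{lemma}\label{regular}
Let $X$ be the set of vertices of a uniform grid on $I$ with step $\eta$. For a function $u$ on $X$, let $\tilde u\in C(I)$ be its piecewise multilinear interpolant. If $1\le h\le\kappa$ on $X$, then $1\le\tilde h\le\kappa$ on $I$, and for all $g\colon X\to\RR$ and $f\in C(I)$
$$\|f-\tilde g/\tilde h\|\le\max_X|f-g/h|+\omega(f,\eta).$$
Consequently $\rho_{n,m}(K;\kappa)$ does not change if $G$ and $H$ may consist of arbitrary real functions on $I$.
\end{lemma}
\begin{proof}
We have $\tilde u=\sum_{z\in X}u(z)\varphi_z$, where the hat functions $\varphi_z$ form a nonnegative partition of unity. This gives the bounds on $\tilde h$. Moreover,
$$\frac{\tilde g(x)}{\tilde h(x)}=\sum_{z\in X}\frac{h(z)\varphi_z(x)}{\tilde h(x)}\cdot\frac{g(z)}{h(z)}$$
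is a convex combination of values of $g/h$ at points within distance $\eta$ of $x$, and the inequality follows. The map $u\mapsto\tilde u$ is linear, so it does not increase dimensions. Since $K$ is equicontinuous, the last statement follows by letting $\eta\to0$.
\end{proof}

\section{Lower bounds for arbitrary basis functions}\label{sec:lower}

We first study Problem~\eqref{problem} on a set of $M=2n$ points. Functions are then vectors in $\RR^M$, and ratios are taken entrywise. If $\mu\in G^\perp$, $g\in G$ and $h>0$, then $\sum_i\mu_ih_i(y_i-g_i/h_i)=\sum_i\mu_iy_ih_i$. Therefore
\begin{equation}\label{dual}
\|y-g/h\|_\infty\sum_{i=1}^M|\mu_i|h_i\ \ge\ \sum_{i=1}^M\mu_iy_ih_i\qquad\text{for all }y\in\RR^M.
\end{equation}
The difficulty is that $h$ is chosen after $y$, and its entries may have very different sizes. We will find one vector $\mu$ and one sparse vector $y$ for which the two sums in \eqref{dual} are equal for \emph{every} $h\in H$.

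Two lemmas are needed. The first is the scaling used by Barthe~\cite{Barthe} and Forster~\cite{Forster}. The second is a form of the subsampling theorem of Bartel, Sch\"afer and Ullrich~\cite{BSU}. We include the short proofs.

\begin{lemma}\label{scaling}
Let $G$ be the range of a $2n\times n$ matrix $A$ whose $n\times n$ minors are all nonzero. There is a positive diagonal matrix $D$ such that all diagonal entries of the orthogonal projection onto $DG$ equal $1/2$.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula,
$$\phi(t):=\log\det\big(A^{\mathsf T}\diag(e^{t_i})A\big)=\log\sum_{|B|=n}(\det A_B)^2\exp\Big(\sum_{i\in B}t_i\Big).$$
If $t\ne0$ and $\sum_it_i=0$, the sums $\sum_{i\in B}t_i$ have mean zero and are not all equal, so their maximum is positive. This maximum is continuous and positively homogeneous in $t$. Hence $\phi$ is coercive on the hyperplane $\sum_it_i=0$ and has a minimiser there. At the minimiser all partial derivatives of $\phi$ are equal. They are the diagonal entries of the projection $DA(A^{\mathsf T}D^2A)^{-1}A^{\mathsf T}D$, where $D=\diag(e^{t_i/2})$, and their sum is $n$.
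\end{proof}

\begin{lemma}\label{sampling}
Let $H\subset\RR^M$ be a subspace, with $\dim H\le m$ and $1\le m\le M$. There is a nonempty set $S$ of at most $8m$ indices such that
$$\|h\|_2^2\le\frac{18M}{m}\sum_{i\in S}h_i^2\qquad\text{for all }h\in H.$$
\end{lemma}
\begin{proof}
Split the indices into $m$ blocks of size at most $2M/m$. Apply Fact~\ref{bss} to the space spanned by $H$ and the indicators of the blocks, and let $S=\{i:w_i>0\}$. The upper bound in Fact~\ref{bss}, applied to the indicators, gives $w_i\le18M/m$. The lower bound then gives the claim.
\end{proof}

\begin{proposition}\label{finite}
Let $M=2n$, and let $G,H\subset\RR^M$ be subspaces with $\dim G\le n$ and $\dim H\le m$. Put $\mathcal E=\sup_{\|y\|_p\le1}E_\kappa(y;G,H)$. Then
\begin{enumerate}
\item[(i)] $\mathcal E\ge M^{-1/p}$;
\item[(ii)] $\mathcal E\ge(2\kappa\sqrt n)^{-1}$;
\item[(iii)] $\mathcal E\ge\big(24\sqrt M\,(8m)^\theta\big)^{-1}$, if $p<2$ and $m\le n$.
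\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\dim G=n$ and that a feasible denominator exists. Let $P$ be the orthogonal projection onto $G^\perp$.

For (i), use \eqref{dual} with any nonzero $\mu\in G^\perp$ and $y=M^{-1/p}\sign\mu$.

For (ii), note that $P$ has trace $n$, so $P_{ii}\ge1/2$ for some $i$. Let $y$ be the $i$th unit vector and $\mu=Py$. Then $\mu_i=\|\mu\|_2^2=P_{ii}$. If $1\le h\le\kappa$, the right-hand side of \eqref{dual} is at least $P_{ii}$, and the sum on the left is at most $\kappa\sqrt{MP_{ii}}$. This gives (ii).

For (iii) it is enough to take $\kappa=\infty$. Suppose first that $G$ satisfies the hypothesis of Lemma~\ref{scaling}. Replacing $(G,H)$ by $(DG,DH)$ does not change the set of ratios with positive denominators. So we may assume that $P_{ii}=1/2$ for all $i$. After this replacement, choose $S$ by Lemma~\ref{sampling}.

We choose signs as in Bang's lemma~\cite{Bang}. Among the vectors $\sigma$ with entries $\pm1$ on $S$ and $0$ elsewhere, take one that maximises $\langle P\sigma,\sigma\rangle$, and put $\mu=P\sigma\in G^\perp$. Changing the sign of $\sigma_i$, $i\in S$, adds $4P_{ii}-4\sigma_i\mu_i$ to $\langle P\sigma,\sigma\rangle$. This number cannot be positive, so
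\begin{equation}\label{bang}
|\mu_i|\ge\tfrac12\quad\text{for all }i\in S.
\end{equation}
Also $\|\mu\|_2\le\|\sigma\|_2\le\sqrt{8m}$. Hence, for every $h\in H$,
$$\Big|\sum_{i=1}^M|\mu_i|h_i\Big|\le\sqrt{8m}\,\|h\|_2\le12\sqrt M\Big(\sum_{i\in S}h_i^2\Big)^{1/2}.$$
By the Hahn--Banach theorem there is a vector $z$, supported on $S$, such that
$$\|z\|_2\le12\sqrt M\qquad\text{and}\qquad\sum_{i=1}^M|\mu_i|h_i=\sum_{i\in S}z_ih_i\quad\text{for all }h\in H.$$
Put $y_i=z_i/\mu_i$ on $S$ and $y_i=0$ elsewhere. The two sums in \eqref{dual} are now equal and positive for every positive $h\in H$. Thus $E_\infty(y;G,H)\ge1$. On the other hand, H\"older's inequality and \eqref{bang} give
$$\|y\|_p\le|S|^\theta\|y\|_2\le24\sqrt M\,(8m)^\theta.$$
Since $E_\infty(\cdot\,;G,H)$ is positively homogeneous, (iii) follows.

Now let $G$ be the range of an arbitrary $2n\times n$ matrix $A$, and let $\eta>0$. Take a finite $\eta$-net of the unit ball of $\ell_p$, in the maximum norm. For each of its points fix a ratio $A\va/h$ with error at most $\mathcal E+\eta$. There is a matrix $A'$ with nonzero $n\times n$ minors, so close to $A$ that each of these finitely many ratios changes by at most $\eta$. The worst-case error for the range of $A'$ and the space $H$ is then at most $\mathcal E+3\eta$. We apply the previous case and let $\eta\to0$.
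\end{proof}

\begin{proposition}\label{lower}
For all $n,m\ge1$ and $1\le\kappa\le\infty$,
$$\rho_{n,m}(K;\kappa)\gtrsim\frac{n^{-s/d+\theta}}{\min\{\kappa,N^\theta\}}.$$
\end{proposition}
\begin{proof}
Take the least $j$ with $2^{jd}\ge2n$, and restrict $G$ and $H$ to the centres of $2n$ cubes of $\cD_j$. By Fact~\ref{besov}(ii), the worst-case error on $K$ is $\gtrsim n^{-\delta}\mathcal E$, with $\mathcal E$ as in Proposition~\ref{finite}. If $p\ge2$, part (i) of that proposition gives the claim. If $p<2$, part (ii) gives $\mathcal E\gtrsim n^{-1/2}/\kappa$. Part (iii) for $m\le n$ and part (i) for $m>n$ give $\mathcal E\gtrsim n^{-1/2}/N^\theta$. It remains to note that
\begin{equation}\label{exponent}
-\delta-\tfrac12=-\tfrac sd+\theta\qquad\text{for }p<2.
\end{equation}
\end{proof}

The following elementary example shows that in several variables we have to leave the monomials in order to reach these bounds with $m=n$.

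\begin{example}\label{monomials}
Let $G$ consist of the polynomials of degree at most $D$, so that $n\asymp D^d$. Take the least $j$ with $2^j\ge D+2$ and a row of $D+2$ cubes of $\cD_j$. By Fact~\ref{besov}(ii), some $f\in K$ takes alternating values of size $\asymp D^{-d\delta-1/p}$ at their centres. The numerator cannot change sign $D+1$ times on a line. Hence, whatever the denominator, the error is $\gtrsim D^{-d\delta-1/p}\asymp n^{-s/d+(1-1/d)/p}$.
\end{example}

\section{Optimal basis functions and the exact orders}\label{sec:upper}

Both of our constructions use subspaces that approximate every vector and, in addition, are exact on any small set of coordinates. The next lemma is dual to a familiar argument from compressed sensing; compare~\cite{KT}.

\begin{lemma}\label{interp}
Let $M\in\mathbb N$ and let $0<k\le M$ be real. There is a subspace $Y\subset\RR^M$ with $\dim Y\lesssim k\log(eM/k)$ and the following property. For every $b\in\RR^M$ and every set $S$ of at most $k$ indices, there is $y\in Y$ such that
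$$y=b\ \text{ on }S\qquad\text{and}\qquad\|b-y\|_\infty\le k^{-1/2}\|b\|_2.$$
\end{lemma}
\begin{proof}
If $k<1$, take $Y=\{0\}$. Otherwise put $l=\lceil4C_0^2k\log(eM/k)\rceil\ge k$. If $l\ge M$, take $Y=\RR^M$. If $l<M$, take $Y=Z^\perp$, with $Z$ from Fact~\ref{kgg}. For $z\in Z$ we have $\|z\|_2\le\|z\|_1/(2\sqrt k)$, so $\sum_{i\in S}|z_i|\le\|z\|_1/2$. It follows that
$$|\langle b,z\rangle|\le\|b\|_2\|z\|_2\le k^{-1/2}\|b\|_2\sum_{i\notin S}|z_i|\qquad\text{for all }z\in Z.$$
By the Hahn--Banach theorem, $\langle b,\cdot\rangle$ agrees on $Z$ with $\langle e,\cdot\rangle$ for a vector $e$ that vanishes on $S$ and satisfies $\|e\|_\infty\le k^{-1/2}\|b\|_2$. Take $y=b-e$.
\end{proof}

We distribute such subspaces over the dyadic levels, as is customary in the theory of widths~\cite{LGM}.

\begin{lemma}\label{space}
Fix $\tau>0$. For integers $j>L\ge0$ put $\lambda_j=2^{(j-L)d}$ and $k_j=\nu2^{Ld}\lambda_j^{-\tau}$. There is a space $V_L$ of dyadic piecewise polynomials, with $\dim V_L\le C_12^{Ld}$ and $C_1$ independent of $L$, that has the following property. Let
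$$F=F_0+\sum_{j>L}T_jb^j,\qquad F_0\in\cP_L,\qquad\sum_{j>L}\|b^j\|_\infty<\infty,$$
and let $S_j\subset\Lambda_j$ satisfy $|S_j|\le k_j$. Then for some $v\in V_L$
$$F-v=\sum_{j>L}T_je^j,\qquad e^j=0\ \text{ on }S_j,\qquad\|e^j\|_\infty\le k_j^{-1/2}\|b^j\|_2.$$
\end{lemma}
\begin{proof}
Let $Y_j\subset\RR^{\Lambda_j}$ be given by Lemma~\ref{interp} with $k=k_j$. Since $|\Lambda_j|/k_j=\lambda_j^{1+\tau}$,
$$\sum_{j>L}\dim Y_j\lesssim2^{Ld}\sum_{j>L}\lambda_j^{-\tau}\log\big(e\lambda_j^{1+\tau}\big)\lesssim2^{Ld}.$$
In particular, only finitely many $Y_j$ are nonzero. Take $V_L=\cP_L+\sum_{j>L}T_jY_j$ and apply Lemma~\ref{interp} to each $b^j$.
\end{proof}

This already settles the case $p\ge2$, where no denominator is needed. Take $\tau=\delta$ and expand $f\in K$ by Fact~\ref{besov}(i). Let $b^j$ retain those entries of $c^j$ whose modulus exceeds $t_j=k_j^{-1/p}\|c^j\|_p$. Then $\|c^j-b^j\|_\infty\le t_j$ and $\|b^j\|_2^2\le k_jt_j^2$. Lemma~\ref{space}, with $F_0=\sum_{j\le L}T_jc^j$ and empty sets $S_j$, gives $v\in V_L$ with
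$$\|f-v\|\le2\nu\sum_{j>L}t_j\lesssim2^{-Ls}\sum_{j>L}\lambda_j^{\delta/p-\delta}\lesssim2^{-Ls}.$$
With Lemma~\ref{regular} we recover the known estimate
\begin{equation}\label{largep}
\rho_{n,1}(K;1)\lesssim n^{-s/d}\qquad\text{for }p\ge2.
\end{equation}

In the two constructions below $p<2$. They use the following measure of the local roughness of $f=\sum_jT_jc^j\in K$. Fix $0<\beta<\delta$. For $Q\in\cD_i$ and $L\ge i$ define $\alpha_L(Q)\ge0$ by
$$\alpha_L(Q)^p=\sum_{j>L}2^{(j-L)d\beta p}\,\big\|c^j|_Q\big\|_p^p.$$
By Fact~\ref{besov}(i), and since $\|\cdot\|_2\le\|\cdot\|_p$, there is a constant $C_2$ such that
\begin{equation}\label{rough}
\sum_{Q\in\cD_i}\alpha_L(Q)^p\le\big(C_22^{-Ld\delta}\big)^p,\qquad
\big\|c^j|_Q\big\|_2\le2^{-(j-L)d\beta}\alpha_L(Q)\quad\text{for }j>L.
\end{equation}

\subsection{Variant 1: graded denominators}

Here $H$ consists of step functions on a uniform grid. We make $h$ small where $f$ is rough, so that $hf$ is as easy to approximate as $f$. We then choose a numerator whose errors, level by level, avoid the cells where $h$ is smallest. Division by $h$ reduces these errors.

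\begin{proposition}\label{graded}
Let $p<2$, and fix $\gamma$ with $0\le\gamma\le\theta$ and $\gamma<\delta$. For all $n,m\ge1$ and $1\le\kappa\le\infty$,
$$\rho_{n,m}(K;\kappa)\lesssim\frac{n^{-\delta-1/2}}{\min\{\kappa,N^\gamma\}}.$$
\end{proposition}
\begin{proof}
Choose $\beta\in(\gamma,\delta)$ and $\tau>0$ such that
\begin{equation}\label{choice}
\gamma(1+\tau)+\tau/2<\beta.
\end{equation}
If $n<C_1$, the zero function is a sufficient approximation. Otherwise let $L$ be the largest integer with $C_12^{Ld}\le n$. Let $J$ be the largest integer in $[0,L]$ for which $M=2^{Jd}$ satisfies $M\le m$ and $M^\gamma\le\kappa$. Then $2^{Ld}\asymp n$ and $M^\gamma\gtrsim\min\{\kappa,N^\gamma\}$. Take $G=V_L$, and let $H$ consist of the functions that are constant on each cube of $\cD_J$.

Given $f\in K$, number the cubes $Q_1,\dots,Q_M$ of $\cD_J$ so that the numbers $a_i=\alpha_L(Q_i)$ are nonincreasing. Define
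$$h=i^\gamma\quad\text{on }Q_i.$$
Then $1\le h\le\kappa$. Put $A=C_22^{-Ld\delta}$. By \eqref{rough} we have $ia_i^p\le A^p$. As $2\theta=(2-p)/p$, this gives $i^{2\theta}a_i^{2-p}\le A^{2-p}$, and so
$$\sum_{i=1}^Mi^{2\gamma}a_i^2\le A^{2-p}\sum_{i=1}^Ma_i^p\le A^2.$$
Since $J\le L$, we can write $hf=F_0+\sum_{j>L}T_jb^j$, where $F_0\in\cP_L$ and $b^j|_{Q_i}=i^\gamma c^j|_{Q_i}$. The last inequality and \eqref{rough} show that
$$\|b^j\|_2\le\lambda_j^{-\beta}A.$$

Let $S_j$ consist of the indices in $\Lambda_j$ that belong to the cubes $Q_i$ with $i\le M\lambda_j^{-1-\tau}$. Then $|S_j|\le\lambda_j^{-1-\tau}|\Lambda_j|=k_j$. Lemma~\ref{space} gives $g\in G$ such that $hf-g=\sum_{j>L}T_je^j$, where
$$\|T_je^j\|\lesssim2^{-Ld/2}\lambda_j^{\tau/2-\beta}A$$
and $T_je^j$ vanishes on those cubes. At every point where $T_je^j\ne0$ we therefore have $h\ge M^\gamma\lambda_j^{-\gamma(1+\tau)}$. By \eqref{choice},
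$$\Big\|f-\frac gh\Big\|\le\sum_{j>L}\Big\|\frac{T_je^j}{h}\Big\|\lesssim\frac{2^{-Ld/2}A}{M^\gamma}\sum_{j>L}\lambda_j^{\gamma(1+\tau)+\tau/2-\beta}\lesssim\frac{n^{-\delta-1/2}}{M^\gamma}.$$
Lemma~\ref{regular} completes the proof.
\end{proof}

\subsection{Variant 2: switching denominators}

If $\delta\le\theta$, we cannot take $\gamma=\theta$ in Variant~1. Instead we use the denominator to select an adaptive partition, with a copy of $V_L$ on each cell. Rational partitions of unity are a classical tool for joining local approximations~\cite{DY,PP}. The point here is that one fixed space of denominators, with dimension proportional to the number of cells, serves all the partitions that occur.

\begin{proposition}\label{switch}
Let $p<2$. There is a constant $C_*$ such that, with $\kappa_n=(2n)^{C_*\log\log(16n)}$,
$$\rho_{n,m}(K;\kappa_n)\lesssim n^{-\delta-1/2}N^{-\theta}\qquad\text{for all }n,m\ge1.$$
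\end{proposition}
\begin{proof}
Take $\beta=\tau=\delta/2$. Let $J,L\ge0$ be integers, to be chosen at the end, and put
$$M=2^{Jd},\qquad k=2^{Ld},\qquad\varepsilon=k^{-\delta-1/2}M^{-s/d}=(Mk)^{-\delta-1/2}M^{-\theta}\le1.$$

\textbf{Step 1: local approximation.} For $Q\in\cD_i$, let $V(Q)$ consist of the functions equal to $v(2^i(x-x_Q))$ on $Q$, with $v\in V_L$, and to zero elsewhere. Let $f\in K$. When $Q$ is rescaled to $I$, the terms $T_jc^j$ with $j\le i+L$ become elements of $\cP_L$, and the remaining levels are shifted by $i$. By Lemma~\ref{space} with empty sets $S_j$ and by \eqref{rough}, there is $v_Q\in V(Q)$ with
$$\sup_Q|f-v_Q|\lesssim k^{-1/2}\alpha_{i+L}(Q)\sum_{j>L}\lambda_j^{\tau/2-\beta}\lesssim k^{-1/2}\alpha_{i+L}(Q).$$
Call $Q$ \emph{good} if $\alpha_{i+L}(Q)\le C_2k^{-\delta}M^{-s/d}$, and \emph{bad} otherwise. For good cubes,
\begin{equation}\label{good}
\sup_Q|f-v_Q|\lesssim\varepsilon,\qquad\|v_Q\|\lesssim1.
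\end{equation}
Put $\xi=\delta p/2$, so that $sp/d=1+2\xi$. By \eqref{rough}, for $\ell\ge0$ the number of bad cubes in $\cD_{J+\ell}$ is less than
\begin{equation}\label{count}
M^{sp/d}\,2^{-(J+\ell)d\delta p}=M2^{-2\xi\ell d}.
\end{equation}

\textbf{Step 2: the partition.} We subdivide the bad cubes as in~\cite{BS}, but we skip levels in order to keep the number of stages small. Define
$$\ell_0=0,\qquad\ell_{t+1}=\ell_t+1+\lfloor\xi\ell_t\rfloor,$$
and let $t_*$ be the first index with $2\xi\ell_{t_*}\ge J$. Since $\ell_1=1$ and $\ell_{t+1}>(1+\xi)\ell_t$, we have $t_*\lesssim\log(J+2)$.

Let $\cA_0=\cD_J$, and let $\cA_{t+1}$ consist of the cubes of $\cD_{J+\ell_{t+1}}$ that lie in a bad cube of $\cA_t$. By \eqref{count}, $\cA_{t_*}$ contains no bad cube. So the good cubes of $\cA_0,\dots,\cA_{t_*}$ form a partition of $I$. Each bad cube of $\cA_t$ is split into at most $2^{(1+\xi\ell_t)d}$ cubes. Hence $|\cA_t|\le M_t$, where
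$$M_0=M,\qquad M_{t+1}=2^dM2^{-\xi\ell_td}.$$
The sets $\cA_t$ depend on $f$, but the numbers $\ell_t$, $t_*$ and $M_t$ do not.

\textbf{Step 3: the spaces.} We have $|\cD_J|=M_0$ and
$$1\le|\cD_{J+\ell_{t+1}}|/M_{t+1}\le2^{(1+2\xi)\ell_td}.$$
Let $W_t\subset\RR^{\cD_{J+\ell_t}}$ be given by Lemma~\ref{interp}, with $M_t$ in place of the parameter $k$ of that lemma. The $\ell_t$ are distinct nonnegative integers, so
$$\sum_{t=0}^{t_*}\dim W_t\lesssim M+M\sum_{t\ge0}(1+\ell_t)2^{-\xi\ell_td}\lesssim M.$$
Apply the lemma with $S=\cA_t$ to vectors that vanish outside $\cA_t$. It shows that
\begin{equation}\label{extension}
\text{every vector on $\cA_t$ extends to an element of $W_t$ with the same maximum norm.}
\end{equation}
Let $u_1,\dots,u_R$, where $R\le C_1k$, be an Auerbach basis of $V_L$. This means that $\|u_a\|=1$ and that the coefficients of each $v\in V_L$ are at most $\|v\|$ in modulus. Their rescaled copies $u_{Q,a}$ form an Auerbach basis of $V(Q)$. Writing $\chi_Q$ for the indicator of $Q$, define
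\begin{align*}
H&=\spn\Big\{\sum_{Q\in\cD_{J+\ell_t}}w_Q\chi_Q:\ w\in W_t,\ 0\le t\le t_*\Big\},\\
G&=\spn\Big\{\sum_{Q\in\cD_{J+\ell_t}}w_Qu_{Q,a}:\ w\in W_t,\ 0\le t\le t_*,\ 1\le a\le R\Big\}.
\end{align*}
These spaces do not depend on $f$. For some constant $C_3$ they satisfy $\dim H\le C_3M$ and $\dim G\le C_3Mk$.

\textbf{Step 4: the ratio.} For each $t\le t_*$ use \eqref{extension}, once for the denominator and once for each of the $R$ coefficients of the functions $v_Q$. In view of \eqref{good}, we obtain $g^t\in G$ and $h^t\in H$ with $\|g^t\|\lesssim k$, $\|h^t\|\le1$ and
$$(g^t,h^t)=\begin{cases}(v_Q,1)&\text{on each good cube }Q\in\cA_t,\\ (0,0)&\text{on each bad cube }Q\in\cA_t.\end{cases}$$
Put $\eta=\varepsilon/(3k)\le1/3$, and define
$$g=\sum_{t=0}^{t_*}\eta^tg^t,\qquad h=\sum_{t=0}^{t_*}\eta^th^t.$$
Let $x$ lie in a good cube $Q\in\cA_t$. At every earlier stage $t'<t$ it lies in a bad cube of $\cA_{t'}$, so the terms with index $t'$ vanish at $x$. Consequently
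$$|\eta^{-t}h(x)-1|\le\frac{\eta}{1-\eta}\le\frac12,\qquad
\eta^{-t}|g(x)-f(x)h(x)|\lesssim|v_Q(x)-f(x)|+k\eta\lesssim\varepsilon.$$
Thus $\eta^{t_*}/2\le h\le3/2$ and $\|f-g/h\|\lesssim\varepsilon$. After multiplying $g$ and $h$ by $2\eta^{-t_*}$, the denominator lies between $1$ and $3\eta^{-t_*}$.

\textbf{Step 5: the parameters.} If $N<C_3$, the claim follows from Proposition~\ref{graded} with $\gamma=0$. Otherwise take the largest $J$ with $C_3M\le N$, and then the largest $L$ with $C_3Mk\le n$. Then $M\asymp N$ and $Mk\asymp n$, so $\varepsilon\asymp n^{-\delta-1/2}N^{-\theta}$. Moreover $\log(1/\eta)\lesssim\log(2n)$ and $t_*\lesssim\log\log(16n)$, so $3\eta^{-t_*}\le\kappa_n$ for a suitable $C_*$. Lemma~\ref{regular} completes the proof.
\end{proof}

\subsection{The exact orders}

Recall that $K$ is the unit ball of $B^s_{p,q}(I)$ or $W^s_p(I)$, that $\delta=s/d-1/p$, and that $\theta=\max\{1/p-1/2,0\}$.

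\begin{theorem}\label{main}
Let $s>d/p$. For all $n,m\ge1$,
$$\rho_{n,m}(K;\infty)\asymp n^{-s/d}\left(\frac{n}{\min\{n,m\}}\right)^{\theta}.$$
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{lower}. The upper bound follows from \eqref{largep} if $p\ge2$, and from Proposition~\ref{switch} and \eqref{exponent} if $p<2$.
\end{proof}

\begin{theorem}\label{cond}
Let $s>d/p$. The relation
$$\rho_{n,m}(K;\kappa)\asymp\frac{n^{-s/d+\theta}}{\min\{\kappa,\,m^\theta,\,n^\theta\}}$$
holds uniformly in $n,m\ge1$ and $\kappa$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta>\theta$ and $1\le\kappa\le\infty$;
\item[(ii)] $\delta\le\theta$ and $1\le\kappa\le\min\{n,m\}^\gamma$, where $0<\gamma<\delta$ is fixed;
\item[(iii)] $\delta\le\theta$ and $\kappa\ge(2n)^{C_*\log\log(16n)}$.
\end{enumerate}
The lower bound holds without these restrictions.
\end{theorem}
\begin{proof}
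The lower bound is again Proposition~\ref{lower}. If $p\ge2$, we are in case (i), and \eqref{largep} gives the upper bound. Let $p<2$, and recall \eqref{exponent}. In case (i) we use Proposition~\ref{graded} with $\gamma=\theta$. In case (ii) we use it with the given $\gamma$, noting that $\kappa\le N^\gamma\le N^\theta$. Case (iii) follows from Proposition~\ref{switch}.
\end{proof}

In particular, for $p<2$ the order $n^{-s/d}$ requires both $m\gtrsim n$ and $\kappa\gtrsim n^{\theta}$. When $\delta>\theta$, these two conditions are also sufficient.

\begin{example}
For the unit ball $K$ of $W^2_1([0,1])$ we have $\delta=1$ and $\theta=1/2$. Hence
$$\rho_{n,m}(K;\kappa)\asymp n^{-3/2}\Big(\frac1\kappa+\frac1{\sqrt m}+\frac1{\sqrt n}\Big).$$
So the order $n^{-2}$ of free knot splines is reached with denominators that vary only by a factor of order $\sqrt n$, and no choice of basis functions allows a smaller order of this factor.
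\end{example}

\section{General comparison with free knots and quasi-convex models}\label{sec:general}

The spaces of Section~\ref{sec:upper} depend on the class $K$. When $m$ is comparable with $n$ and $\kappa=\infty$, one system of basis functions is enough for all continuous functions.

In the next theorem $r\ge1$ is arbitrary and $\nu=r^d$. A \emph{cell} is any subinterval of $I$ if $d=1$, and any dyadic cube if $d\ge2$. Let $\sigma_n(f)$ be the infimum of $\|f-S\|$ over all functions $S$ that are piecewise polynomial, of degree less than $r$ in each variable, on some partition of $I$ into at most $n$ cells. For $d=1$ these include all splines of degree less than $r$ with $n-1$ free knots.

\begin{theorem}\label{universal}
Let $\eta_1\ge\eta_2\ge\dots$ be positive numbers. There are sequences $(g_i)_{i\ge1}$ and $(h_i)_{i\ge1}$ in $C(I)$ such that the spaces $G_n=\spn\{g_1,\dots,g_{4\nu n}\}$ and $H_n=\spn\{h_1,\dots,h_{4n}\}$ satisfy
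\begin{equation}\label{instance}
E_\infty(f;G_n,H_n)\le\sigma_n(f)+\omega(f,\eta_n)+\eta_n\|f\|
\end{equation}
for all $f\in C(I)$ and all $n\ge1$.
\end{theorem}
\begin{proof}
It is enough to obtain \eqref{instance} for each power of two $n$, with $\nu n$ functions for the numerator and $n$ for the denominator. Indeed, we may then list these functions for $n=1,2,4,\dots$ in turn, and the right-hand side of \eqref{instance} is nonincreasing in $n$.

Take a uniform grid $X=\{z_1,\dots,z_M\}$ with step at most $\eta_n$. Number its points so that those in any cell have consecutive indices. We use the natural order if $d=1$, and the depth-first order of the dyadic tree if $d\ge2$. With a number $\lambda>1$ to be chosen, define the basis functions on $X$ by
$$z_t\mapsto\lambda^{it}\quad\text{(denominator)},\qquad z_t\mapsto\pi_a(z_t)\lambda^{it}\quad\text{(numerator)},$$
where $i=0,\dots,n-1$ and $a=1,\dots,\nu$. Extend them to $I$ as in Lemma~\ref{regular}.

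Let $S$ be a competitor in the definition of $\sigma_n(f)$. We may assume that $\|f-S\|\le\|f\|$, so $\|S\|\le2\|f\|$. The cells that meet $X$ divide the indices into consecutive blocks $B_1,\dots,B_{n'}$, with $n'\le n$. On each block $B_i$, the function $S$ agrees with a polynomial $P_i\in\cP_0$ such that $\max_X|P_i|\le A\|f\|$, where $A$ depends only on $X$ and $r$. To see this, fix for each of the finitely many subsets of $X$ a linear right inverse of the restriction map from $\cP_0$ onto its image.

Put $b_l=\max B_l+1/2$ and define
$$w_i(t)=\prod_{l<i}\lambda^{t-b_l},\qquad h(z_t)=\sum_{i=1}^{n'}w_i(t),\qquad g(z_t)=\sum_{i=1}^{n'}w_i(t)P_i(z_t).$$
Each $w_i(t)$ is a positive multiple of $\lambda^{(i-1)t}$, and $w_1=1$. So $g$ and $h$ belong to the required spaces, and $h\ge1$. Let $t\in B_i$. The quotient $w_{l+1}(t)/w_l(t)=\lambda^{t-b_l}$ is at least $\lambda^{1/2}$ for $l<i$ and at most $\lambda^{-1/2}$ for $l\ge i$. Hence $w_l(t)\le\lambda^{-1/2}w_i(t)$ for all $l\ne i$, and
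$$\Big|\frac{g(z_t)}{h(z_t)}-S(z_t)\Big|\le2An\lambda^{-1/2}\|f\|.$$
Choose $\lambda$ so that $2An\lambda^{-1/2}\le\eta_n$. This choice does not depend on $f$ or $S$. Lemma~\ref{regular} now gives \eqref{instance}.
\end{proof}

If $d/p<s<r$, then $\sigma_n(f)\lesssim n^{-s/d}$ on $K$; see~\cite{BS,DeVore}. With $\eta_n=2^{-n}$, the system of Theorem~\ref{universal} therefore attains the order $n^{-s/d}$ on all these classes at once. Its basis functions are very badly scaled, unlike the denominators of Variant~1.

Finally, this order cannot be improved by any other model whose pointwise deviations are quasi-convex, as those of Problem~\eqref{problem} are. The proof is a sign-pattern argument of the kind used for pseudo-dimension~\cite{MR}.

\begin{proposition}\label{models}
Let $U\subset\RR^n$ be convex. Let $F\colon U\times I\to\RR$ be such that $\va\mapsto|y-F(\va,x)|$ is quasi-convex for all $x\in I$ and $y\in\RR$. Then
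$$\sup_{f\in K}\,\inf_{\va\in U}\|f-F(\va,\cdot)\|\gtrsim n^{-s/d}.$$
\end{proposition}
\begin{proof}
By Fact~\ref{besov}(ii), there are points $x_1,\dots,x_{n+2}$ and a number $\varepsilon\asymp n^{-s/d}$ such that, for each $\sigma\in\{-1,1\}^{n+2}$, some $f\in K$ has $f(x_i)=\varepsilon\sigma_i$ for all $i$. Suppose that the worst-case error is less than $\varepsilon$. Then there are $\va_\sigma\in U$ with $\sigma_iF(\va_\sigma,x_i)>0$ for all $i$.

The set $\{\va:F(\va,x_i)>0\}$ is convex, being the increasing union over $y>0$ of the convex sets $\{\va:|y-F(\va,x_i)|<y\}$. The same holds for the opposite sign. So the polytopes $\co\{\va_\sigma:\sigma_i=1\}$ and $\co\{\va_\sigma:\sigma_i=-1\}$ are disjoint. Hence there is an affine function $\phi_i$ with $\sigma_i\phi_i(\va_\sigma)>0$ for all $\sigma$. These $n+2$ affine functions on $\RR^n$ satisfy a nontrivial relation $\sum_i\mu_i\phi_i=0$. If $\sigma_i\mu_i=|\mu_i|$ for all $i$, then $\sum_i\mu_i\phi_i(\va_\sigma)>0$, which is a contradiction.
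\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the order of best generalised rational approximation on all Sobolev and Besov balls that are compactly embedded in $C(I)$, for all numbers of basis functions. For $p\ge2$ a denominator does not improve the order. For $p<2$, a denominator with $m\le n$ coefficients improves on the best linear space by a factor of order exactly $m^{1/p-1/2}$. With $m=n$ the model is as accurate as adaptive splines in every dimension, while the approximation problem remains quasi-convex.

Two questions remain open. The first is the order of $\rho_{n,m}(K;\kappa)$ when $\delta\le\theta$ and $\kappa$ lies between the ranges (ii) and (iii) of Theorem~\ref{cond}. In particular, we do not know whether a bound $\kappa$ that is polynomial in $n$ always suffices for the order $n^{-s/d}$. The second concerns computation. The spaces of Section~\ref{sec:upper} rely on Fact~\ref{kgg}, whose proof is probabilistic, and it would be useful to have explicit, well-conditioned basis functions with the same accuracy.

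\end{document}
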